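\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\pr{\mathbb{P}}
\newcommand\Erw{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cU{\mathcal{U}}
\newcommand\eps{\varepsilon}
\newcommand\one{\mathbf{1}}
\newcommand\Po{\mathrm{Po}}
\newcommand\dc{d_{k,\mathrm{cond}}}
\newcommand\prc{\pi^{\mathrm{rc}}}
\newcommand\ppl{\pi^{\mathrm{pl}}}
\newcommand\SIGMA{\boldsymbol{\sigma}}
\newcommand\TAU{\boldsymbol{\tau}}
\newcommand\norm[1]{\|#1\|}
\newcommand\scal[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of silent planting}
\author{Claude}
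\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_k(G(n,m))$ be the number of $k$-colourings of the random graph with $n$ vertices and $m=\lceil dn/2\rceil$ edges.
Bapst, Coja-Oghlan and Efthymiou proved that $\ln Z_k-\ln\Erw[Z_k]$ is bounded in probability
if $k\geq3$ and $d\leq2(k-1)\ln(k-1)$, or if $k\geq k_0$ and $d$ lies below the condensation threshold $\dc$.
We give a short proof, with $k_0=5$, that relies on textbook probability only.
It retains small subgraph conditioning, but needs no optimisation over overlap matrices, no analysis of clusters and no formula for $\dc$.
The main step bounds the number of colourings that correlate with a planted one directly from the definition of $\dc$,
by adding further random edges as weak constraints and applying Jensen's inequality.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
Fix an integer $k\geq3$ and a real $d>0$, and let $G(n,m)$ be a uniformly random graph on $[n]=\{1,\ldots,n\}$ with $m=\lceil dn/2\rceil$ edges.
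We write $Z_k(G)$ for the number of proper $k$-colourings of a graph $G$.
The mean of $Z_k(G(n,m))$ has order $k^n(1-1/k)^m$, and one would like to know how well it predicts the typical value.
On the exponential scale this question leads to the \emph{condensation threshold}
\begin{equation}\label{eq_dc}
\dc=\sup\Big\{d>0:\lim_{n\to\infty}\Erw\big[Z_k(G(n,m))^{1/n}\big]=k(1-1/k)^{d/2}\Big\}.
\end{equation}
This definition tolerates errors of a factor $\exp(o(n))$.
Bapst, Coja-Oghlan and Efthymiou~\cite{BCE} showed that for large $k$ and $d<\dc$ the error is in fact a factor that is bounded in probability.
Their theorem continues to find applications, for instance to sampling colourings~\cite{GZ}.
Its proof rests on the main technical results of three earlier papers~\cite{AN,Cond,CV}.
Our purpose is to prove it from first principles.

\subsection{The planted model}
One reason for counting colourings so precisely is to compare two distributions on pairs $(G,\sigma)$,
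where $G$ is a graph on $[n]$ with $m$ edges and $\sigma$ is a $k$-colouring of $G$.
In the \emph{random colouring model} $\prc$ we draw $G(n,m)$, conditioned on being $k$-colourable, and then pick one of its $k$-colourings uniformly.
In the \emph{planted model} $\ppl$ we first pick $\sigma$ uniformly among the assignments of $k$ colours to $[n]$ that leave at least $m$ pairs of vertices bichromatic,
and then take a uniformly random set of $m$ such pairs as the edges.
The first model is the object of interest, while the second is much easier to analyse.
Achlioptas and Coja-Oghlan~\cite{ACO} showed how to transfer properties from $\ppl$ to $\prc$ when their failure probability is exponentially small.
By~\cite{BCE}, in the range of Theorem~\ref{Thm_conc} below a failure probability of $o(1)$ is enough.

\subsection{Results}
We prove the two theorems of~\cite{BCE}, with the unspecified constant $k_0$ of that paper replaced by~$5$.

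\begin{theorem}\label{Thm_conc}
Suppose that
\begin{equation}\label{eq_H}
k\geq3\text{ and }d\leq2(k-1)\ln(k-1),\qquad\text{or}\qquad k\geq5\text{ and }d<\dc.
\end{equation}
Then
\[
\lim_{\omega\to\infty}\liminf_{n\to\infty}\pr\big[|\ln Z_k(G(n,m))-\ln\Erw[Z_k(G(n,m))]|\leq\omega\big]=1.
\]
By contrast, for all $k\geq3$, $d>0$ and $\omega>0$,
\[
\limsup_{n\to\infty}\pr\big[|\ln Z_k(G(n,m))-\ln\Erw[Z_k(G(n,m))]|\leq\omega\big]<1.
\]
\end{theorem}

\begin{theorem}\label{Thm_cont}
If \eqref{eq_H} holds, then $\prc$ is contiguous with respect to $\ppl$.
That is, every sequence of events with $\ppl[\cE_n]\to0$ satisfies $\prc[\cE_n]\to0$.
\end{theorem}

Under \eqref{eq_H} the proof also yields the limiting distribution of $Z_k/\Erw[Z_k]$ (Corollary~\ref{Cor_limit}).
In particular, the $\liminf$ in Theorem~\ref{Thm_conc} is a limit for all but countably many $\omega$.
The condition $k\geq5$ serves only to ensure that $d<(k-1)^2$, so the argument applies equally to $k=3,4$ and $d<\min\{\dc,(k-1)^2\}$.
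We neither use nor determine the value of $\dc$, for which see~\cite{Cond,CKPZ}.

\subsection{Discussion and related work}
The statements above are known; our contribution is the proof.
Rassmann~\cite{Ras} obtained the limiting distribution in the range covered by~\cite{BCE}.
Coja-Oghlan, Kapetanopoulos and M\"uller~\cite{CKM} obtained it up to condensation for every $k\geq3$,
as part of a general theory of random constraint satisfaction problems that builds on~\cite{CEJKK,CKPZ}.

Like these papers, we combine a truncated second moment with small subgraph conditioning~\cite{Janson,RW}.
The conditioning step is short.
The difficulty lies in the second moment, and we simplify each of its three parts.

The first and largest part is to discard pairs of correlated colourings when $d$ is close to $\dc$.
In~\cite{BCE} this requires the optimisation over doubly stochastic matrices and the separability estimate from~\cite{CV},
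together with the bound on the cluster size from~\cite{Cond}.
The later papers~\cite{CEJKK,CKM,CKPZ} control the overlap of two colourings through the free energy of the planted model as a function of $d$,
first for soft constraints and then, with substantial extra work, for hard ones; see also~\cite{MSS}.
We replace all this by the one-page argument of Section~\ref{Sec_large}.
Its closest relatives are the exponential overlap bounds of Bencs, Huang, Lee, Liu and Regts~\cite{BHLLR} and of Li, Shao, Shi and Yang~\cite{LSSY},
who perturb the model by noisy observations of the planted spins.
In~\cite{LSSY}, as here, a gain that is linear in the strength of the perturbation beats a quadratic cost, but that proof draws on the variational formula of~\cite{CKPZ}.
We perturb by further edges of the random graph itself, so that the definition~\eqref{eq_dc} suffices.
To our knowledge this argument is new, although its ingredients are not.
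Truncating by the number of nearby solutions, and softening the constraints in order to apply Azuma's inequality in both the planted and the uniform model,
are ideas from~\cite{CZ}, applied to graph colouring in~\cite{Cond,CV}.
The extra edges act like the held-out data in cross-validation, cf.~\cite{HS}.

Second, for $d\leq2(k-1)\ln(k-1)$ the proof in~\cite{BCE} invokes the optimisation theorem of Achlioptas and Naor~\cite{AN}.
We use instead a bound on the moment generating function of a single random colour.
It follows in a few lines from the inequalities of Bennett~\cite{Bennett} and of Kearns and Saul~\cite{KS}, whose proofs we include.

Third, we get the constant in the second moment from the central limit theorem and uniform integrability, as is done for block models in~\cite{BMNN,MNS}.
This avoids Stirling's formula and lattice sums.
For the use of sub-Gaussian bounds in such calculations see~\cite{PWBM}.
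The cycle count in Section~\ref{Sec_cycles} and the deduction of Theorem~\ref{Thm_cont} follow~\cite{BCE}, which in turn adapts~\cite{KPW} and~\cite{ACO}.

\subsection{Preliminaries and notation}
Asymptotic notation refers to $n\to\infty$ with $k,d$ fixed, and $n$ is tacitly large.
We set
\[
\xi=1-1/k,\qquad N=k^n\xi^m.
\]
For vectors and matrices alike, $\scal{\cdot}{\cdot}$ is the entrywise inner product and $\norm{\cdot}$ the associated norm.
Besides the central limit theorem and the method of moments for Poisson limits, we need the Azuma--Hoeffding inequality in the following form~\cite{McD}.
If $F$ is a function of $M$ independent random variables, and altering one of them changes $F$ by at most $K$, then
\begin{equation}\label{eq_Azuma}
\pr[|F-\Erw F|\geq t]\leq2\exp\big(-2t^2/(K^2M)\big)\qquad(t\geq0).
\end{equation}

As the set of colours we take the vertex set $\Omega\subset\RR^{k-1}$ of a regular simplex.
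Thus $\Omega$ consists of $k$ unit vectors with pairwise inner products $-1/(k-1)$, and
\begin{equation}\label{eq_simplex}
\sum_{x\in\Omega}x=0,\qquad\frac1k\sum_{x\in\Omega}xx^{\top}=\frac{I}{k-1},\qquad
\one\{x\neq y\}=\xi\,(1-\scal xy)\quad(x,y\in\Omega).
\end{equation}
For $\sigma\in\Omega^n$ let $a(\sigma)=\frac1n\sum_{v}\sigma_v$.
By \eqref{eq_simplex}, the proportion of vertices of colour $x$ equals $1/k+\xi\scal{a(\sigma)}x$.
We call $\sigma$ \emph{balanced} if $\norm{a(\sigma)}\leq n^{-1/3}$.
All estimates concerning a balanced $\sigma$ are uniform in $\sigma$.
Finally, $\SIGMA,\TAU$ denote independent uniformly random elements of $\Omega^n$.

\section{Outline of the proof}\label{Sec_outline}

We work with the multigraph $\cG=\cG(n,m)$ whose $m$ edges are independent uniformly random pairs from $[n]^2$, and we write $Z=Z_k(\cG)$.
Loops are allowed, and a multigraph with a loop has no colouring.
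In this section we derive the theorems from three propositions.
The first of them is proved in Section~\ref{Sec_first}.

\begin{proposition}\label{Prop_first}
For all $k\geq3$ and $d>0$ we have $\Erw Z\sim\kappa N$, where $\kappa=(1+\frac d{k-1})^{-(k-1)/2}$.
The expected number of colourings of $\cG$ that are not balanced is $o(N)$.
\end{proposition}

Let $C_l$ be the number of cycles of length $l$ in $\cG$; here $C_1$ counts loops and $C_2$ counts pairs of parallel edges.
Set
\[
\lambda_l=\frac{d^l}{2l},\qquad\delta_l=\frac{(-1)^l}{(k-1)^{l-1}},\qquad
w_\ell(c_1,\ldots,c_\ell)=\prod_{l=1}^\ell(1+\delta_l)^{c_l}e^{-\lambda_l\delta_l},
\]
with $0^0=1$, and let $X_1,X_2,\ldots$ be independent Poisson variables with means $\lambda_1,\lambda_2,\ldots$.
In Section~\ref{Sec_cycles} we determine the effect of the cycles on the first moment.

\begin{proposition}\label{Prop_cycles}
For all $k\geq3$, $d>0$ and every fixed vector $c=(c_1,\ldots,c_\ell)$ of non-negative integers,
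\[
\pr[(C_1,\ldots,C_\ell)=c]\to\pr[(X_1,\ldots,X_\ell)=c]
\qquad\text{and}\qquad
\frac{\Erw[Z\mid(C_1,\ldots,C_\ell)=c]}{\Erw Z}\to w_\ell(c).
\]
\end{proposition}

Conditioned on the event $S=\{C_1=C_2=0\}$, the multigraph $\cG$ is distributed as $G(n,m)$.
Hence, for all $k\geq3$ and $d>0$,
\begin{equation}\label{eq_simple}
\pr[S]\to e^{-\lambda_1-\lambda_2}>0,\qquad\Erw[Z_k(G(n,m))]=\Erw[Z\mid S]\sim w_2(0,0)\,\Erw Z=\Theta(N).
\end{equation}
The third proposition is the heart of the matter and occupies Section~\ref{Sec_second}.

\begin{proposition}\label{Prop_second}
If \eqref{eq_H} holds, then there is a random variable $0\leq\widetilde Z\leq Z$ with $\Erw\widetilde Z\sim\Erw Z$ and
\[
\limsup_{n\to\infty}\frac{\Erw[\widetilde Z^2]}{(\Erw Z)^2}\leq\exp\Big(\sum_{l\geq1}\lambda_l\delta_l^2\Big)<\infty.
\]
\end{proposition}

We now carry out small subgraph conditioning, following~\cite{Janson,RW}.

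\begin{corollary}\label{Cor_limit}
If \eqref{eq_H} holds, then $Z_k(G(n,m))/\Erw[Z_k(G(n,m))]$ converges in distribution to
\[
W=\prod_{l\geq3}(1+\delta_l)^{X_l}e^{-\lambda_l\delta_l},
\]
and $0<W<\infty$ almost surely.
\end{corollary}

\begin{proof}
The partial products $W_\ell$ over $3\leq l\leq\ell$ form a positive martingale, so they converge almost surely to a finite limit $W$.
Since $\delta_l\geq-1/4$ for $l\geq3$, the means $\Erw[1/W_\ell]=\exp(\sum_{l=3}^\ell\lambda_l\delta_l^2/(1+\delta_l))$ are bounded.
Thus $W>0$ almost surely, by Fatou's lemma.

Let $L=\widetilde Z/\Erw Z$ and $L_\ell=\Erw[L\mid C_1,\ldots,C_\ell]$ for $\ell\geq3$.
As $\Erw|Z/\Erw Z-L|\to0$, Proposition~\ref{Prop_cycles} shows that the value of $L_\ell$ on the event $\{(C_1,\ldots,C_\ell)=c\}$ tends to $w_\ell(c)$.
By Fatou's lemma,
\[
\liminf_{n\to\infty}\Erw[L_\ell^2]\geq\Erw[w_\ell(X_1,\ldots,X_\ell)^2]=\exp\Big(\sum_{l=1}^\ell\lambda_l\delta_l^2\Big).
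\]
Because $\Erw[(L-L_\ell)^2]=\Erw[L^2]-\Erw[L_\ell^2]$, Proposition~\ref{Prop_second} and \eqref{eq_simple} now give
\[
\lim_{\ell\to\infty}\limsup_{n\to\infty}\Erw\big[\,|Z/\Erw Z-L_\ell|\;\big|\;S\big]=0.
\]
Given $S$, the variable $L_\ell$ converges in distribution to $w_2(0,0)W_\ell$ for each fixed $\ell$.
Therefore, given $S$, the ratio $Z/\Erw Z$ converges in distribution to $w_2(0,0)W$.
By \eqref{eq_simple} this is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_conc}]
The first claim follows from Corollary~\ref{Cor_limit}, as $\ln W$ is almost surely finite.
For the second, let $k\geq3$ and $d,\omega>0$ be arbitrary and put $S_t=S\cap\{C_3=t\}$.
By Proposition~\ref{Prop_cycles},
\[
\Erw[Z\mid S_t]\,/\,\Erw[Z\mid S]\to(1+\delta_3)^te^{-\lambda_3\delta_3}.
\]
Since $-1<\delta_3<0$, we can fix $t$ such that this limit is smaller than $e^{-\omega}/2$.
Markov's inequality then shows that, given $S_t$, we have $Z<e^{-\omega}\Erw[Z\mid S]$ with probability at least $1/2$.
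As $\pr[S_t\mid S]\to\pr[X_3=t]>0$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_cont}]
Let $M$ be the number of graphs on $[n]$ with $m$ edges, and let $b(\sigma)$ be the number of these that are properly coloured by $\sigma$.
A random pair from $[n]^2$ is bichromatic with probability at most $\xi$, so $b(\sigma)/M\leq\xi^m/\pr[S]$.
Moreover, $p=\pr[Z_k(G(n,m))>0]\to1$ by Corollary~\ref{Cor_limit}.
For every graph $G$ with $m$ edges and every colouring $\sigma$ of $G$ we have
\[
\prc(G,\sigma)=\frac1{pMZ_k(G)},\qquad\ppl(G,\sigma)\geq\frac1{k^nb(\sigma)}\geq\frac{\pr[S]}{MN}.
\]
Hence, for every $\eps>0$,
\[
p\cdot\prc[\cE_n]\leq\pr[Z_k(G(n,m))<\eps N]+\frac{\ppl[\cE_n]}{\eps\,\pr[S]}.
\]
By \eqref{eq_simple} and Corollary~\ref{Cor_limit}, the right hand side vanishes when we let first $n\to\infty$ and then $\eps\to0$.
\end{proof}

\section{The first moment}\label{Sec_first}

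By \eqref{eq_simplex}, a uniformly random pair from $[n]^2$ is bichromatic under $\sigma$ with probability $\xi(1-\norm{a(\sigma)}^2)$.
Consequently,
\begin{equation}\label{eq_one}
\pr[\sigma\text{ is a colouring of }\cG]=\xi^m\big(1-\norm{a(\sigma)}^2\big)^m.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{Prop_first}]
By the central limit theorem, $\sqrt n\,a(\SIGMA)$ converges in distribution to a centred Gaussian vector $g\in\RR^{k-1}$ with covariance $I/(k-1)$.
So \eqref{eq_one} and bounded convergence give
\[
\Erw Z/N=\Erw\big[(1-\norm{a(\SIGMA)}^2)^m\big]\to\Erw\exp(-d\norm g^2/2)=\kappa.
\]
The assignments that are not balanced contribute at most $\pr[\norm{a(\SIGMA)}>n^{-1/3}]=o(1)$ to this expectation.
\end{proof}

\section{Short cycles}\label{Sec_cycles}

For a non-constant $\sigma\in\Omega^n$ let $\pr_\sigma$ and $\Erw_\sigma$ refer to the random multigraph conditioned on $\sigma$ being a colouring.
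Under $\pr_\sigma$ the edges are still independent, each being uniform on the pairs that are bichromatic under $\sigma$.

\begin{lemma}\label{Lem_Poisson}
Let $\ell$ be fixed and let $\sigma$ be balanced.
Then $C_1,\ldots,C_\ell$ converge jointly in distribution to independent Poisson variables,
with means $\lambda_l$ under $\pr$ and with means $\lambda_l(1+\delta_l)$ under $\pr_\sigma$.
\end{lemma}

\begin{proof}
Under $\pr_\sigma$ there are no loops, in accordance with $\delta_1=-1$.
For $l\geq2$, a cycle of length $l$ is described in exactly $2l$ ways by a sequence of $l$ distinct vertices and a sequence of $l$ distinct edge indices.
The adjacency matrix of the complete graph $K_k$ has eigenvalues $k-1,-1,\ldots,-1$,
so the $l$-cycle has $(k-1)^l+(-1)^l(k-1)=(k-1)^l(1+\delta_l)$ proper colourings.
Each of them is induced by $\sigma$ on $(1+o(1))(n/k)^l$ vertex sequences.
A given edge joins two given vertices of different colours with probability $(2+o(1))/(\xi n^2)$.
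Hence
\[
\Erw_\sigma C_l\sim\frac1{2l}\,(k-1)^l(1+\delta_l)\Big(\frac nk\Big)^l\Big(\frac{2m}{\xi n^2}\Big)^l\sim\lambda_l(1+\delta_l).
\]
Under $\pr$ the same count gives $\Erw C_l\sim\frac1{2l}n^l(2m/n^2)^l\sim\lambda_l$, and $\Erw C_1=m/n\sim\lambda_1$.

A joint factorial moment of $C_1,\ldots,C_\ell$ is the expected number of tuples of distinct cycles with prescribed lengths.
By the above count, the contribution of the vertex-disjoint tuples tends to the corresponding product of the limiting means.
The union of any other tuple has minimum degree at least two and a vertex of degree at least three, and thus more edges than vertices.
There are boundedly many possible shapes, and under either measure a shape with $i$ vertices and $j>i$ edges has $O(n^im^jn^{-2j})=O(1/n)$ copies in expectation.
The method of moments completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_cycles}]
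The first claim is part of Lemma~\ref{Lem_Poisson}.
Let $\cE=\{(C_1,\ldots,C_\ell)=c\}$.
By Proposition~\ref{Prop_first} and Lemma~\ref{Lem_Poisson},
\begin{align*}
\Erw[Z\one_{\cE}]&=\sum_{\sigma\text{ balanced}}\pr[\sigma\text{ is a colouring of }\cG]\,\pr_\sigma[\cE]+o(N)\\
&=\Big(\prod_{l=1}^\ell\pr[\Po(\lambda_l(1+\delta_l))=c_l]+o(1)\Big)\Erw Z.
\end{align*}
The product equals $w_\ell(c)\prod_{l=1}^\ell\pr[X_l=c_l]$.
Dividing by $\pr[\cE]$ gives the second claim.
\end{proof}

\section{The second moment}\label{Sec_second}

\subsection{The overlap}
The (centred) \emph{overlap} of $\sigma,\tau\in\Omega^n$ is the $(k-1)\times(k-1)$ matrix
\[
\rho(\sigma,\tau)=\frac1n\sum_{v=1}^n\sigma_v\tau_v^\top.
\]
As an average of matrices of norm one, it satisfies $\norm{\rho(\sigma,\tau)}\leq1$.
Averaging $\xi^2(1-\scal{\sigma_u}{\sigma_v})(1-\scal{\tau_u}{\tau_v})$ over $(u,v)\in[n]^2$,
we see from \eqref{eq_simplex} that a random pair is bichromatic under both $\sigma$ and $\tau$ with probability
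\begin{equation}\label{eq_two}
\xi^2\big(1-\norm{a(\sigma)}^2-\norm{a(\tau)}^2+\norm{\rho(\sigma,\tau)}^2\big).
\end{equation}
We split the pairs $(\sigma,\tau)$ according to whether $\norm{\rho(\sigma,\tau)}$ exceeds a constant $\eta>0$.
Small overlaps are governed by the random variable
\[
V_\eta=\exp\big(m\norm{\rho(\SIGMA,\TAU)}^2\big)\cdot\one\{\SIGMA\text{ is balanced and }\norm{\rho(\SIGMA,\TAU)}\leq\eta\}.
\]

\begin{proposition}\label{Prop_small}
Let $k\geq3$.
If $d\leq2(k-1)\ln(k-1)$, then $V_1$ is uniformly integrable as $n\to\infty$.
If $d<(k-1)^2$, then $V_\eta$ is uniformly integrable for some fixed $\eta>0$.
\end{proposition}

To deal with large overlaps, let $T_\eta(\sigma)$ be the set of balanced $\tau\in\Omega^n$ with $\norm{\rho(\sigma,\tau)}>\eta$,
and let $Y_\eta(\sigma)$ be the number of colourings of $\cG$ in $T_\eta(\sigma)$.
Note that $T_1(\sigma)$ is empty.

\begin{proposition}\label{Prop_large}
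Let $k\geq3$, $d<\dc$ and $\eta>0$.
Then $\pr_\sigma[Y_\eta(\sigma)>N/n]=o(1)$ for balanced $\sigma$.
\end{proposition}

These two statements are proved in Sections~\ref{Sec_small} and~\ref{Sec_large}.
First we show that they suffice.

\subsection{The leading constant}

\begin{proof}[Proof of Proposition~\ref{Prop_second}]
We begin by checking that \eqref{eq_H} implies $d<(k-1)^2$.
In the first case this holds because $2\ln y<y$ for all $y>0$.
For the second case, observe that $Z_k^{1/n}\leq Z_k$, as $Z_k$ is an integer.
So by \eqref{eq_simple}, $\Erw[Z_k(G(n,m))^{1/n}]\to0$ at every degree $d$ with $k\xi^{d/2}<1$, and no such degree belongs to the set in \eqref{eq_dc}.
Hence
\[
\dc\leq\frac{2\ln k}{\ln(1/\xi)}\leq(2k-1)\ln k<(k-1)^2\qquad(k\geq5).
\]
The last step holds because $9\ln5<16$ and both $\frac{2k-1}{k-1}$ and $\frac{\ln k}{k-1}$ decrease in $k$.

In the first case of \eqref{eq_H} let $\eta=1$, and in the second take $\eta$ from Proposition~\ref{Prop_small}.
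Either way, $V_\eta$ is uniformly integrable and $\pr_\sigma[Y_\eta(\sigma)>N/n]=o(1)$ for balanced $\sigma$.
Let $\widetilde Z$ be the number of balanced colourings $\sigma$ of $\cG$ with $Y_\eta(\sigma)\leq N/n$.
Then $\Erw\widetilde Z\sim\Erw Z$ by Proposition~\ref{Prop_first}.
Among the $\widetilde Z^2$ pairs of such colourings, at most $\widetilde ZN/n$ have $\norm\rho>\eta$.
Thus \eqref{eq_two} yields $\Erw[\widetilde Z^2]\leq N^2(\Erw R+o(1))$, where
\[
R=\big(1-\norm{a(\SIGMA)}^2-\norm{a(\TAU)}^2+\norm{\rho(\SIGMA,\TAU)}^2\big)^m\cdot\one\{\SIGMA\text{ is balanced and }\norm{\rho(\SIGMA,\TAU)}\leq\eta\}.
\]

The triples $(\SIGMA_v,\TAU_v,\SIGMA_v\TAU_v^\top)$, $v\in[n]$, are independent and identically distributed.
By \eqref{eq_simplex} their coordinates are centred and uncorrelated.
So $\sqrt n\,(a(\SIGMA),a(\TAU),\rho(\SIGMA,\TAU))$ converges in distribution to a triple $(g,g',\Gamma)$ with independent centred Gaussian coordinates,
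of variance $1/(k-1)$ in $g,g'$ and of variance $1/(k-1)^2$ in $\Gamma$.
In particular, the indicator in $R$ equals one with probability $1-o(1)$.
Since $0\leq R\leq V_\eta$, uniform integrability gives
\[
\Erw R\to\Erw\exp\Big(\frac d2\big(\norm\Gamma^2-\norm g^2-\norm{g'}^2\big)\Big)
=\kappa^2\Big(1-\frac d{(k-1)^2}\Big)^{-(k-1)^2/2}
=\kappa^2\exp\Big(\sum_{l\geq1}\lambda_l\delta_l^2\Big).
\]
The last step uses $\lambda_l\delta_l^2=\frac{(k-1)^2}{2l}\big(\frac d{(k-1)^2}\big)^l$.
As $\Erw Z\sim\kappa N$, the proof is complete.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_small}}\label{Sec_small}
For $\theta\in\RR^{k-1}$ let $\Lambda(\theta)=\ln\big(\frac1k\sum_{x\in\Omega}e^{\scal\theta x}\big)$.
The next lemma takes the place of the optimisation in~\cite{AN}, which leads to the same constant.

\begin{lemma}\label{Lem_mgf}
For all $\theta\in\RR^{k-1}$ we have
\[
\Lambda(\theta)\leq\frac{(k-1)\norm\theta^2}{2D_k},\qquad\text{where}\quad D_k=\frac{2(k-1)^3\ln(k-1)}{k(k-2)}>2(k-1)\ln(k-1).
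\]
\end{lemma}

\begin{proof}
Write $\theta=tu$ with $t\geq0$ and $\norm u=1$.
We first use Bennett's argument~\cite{Bennett} to show that $u\in\Omega$ is the worst case.
Let $q$ be the polynomial of degree at most two that is tangent to $y\mapsto e^{ty}$ at $y=-1/(k-1)$ and agrees with it at $y=1$.
The interpolation error $e^{ty}-q(y)$ equals $\frac16t^3e^{t\zeta}(y+\frac1{k-1})^2(y-1)$ for some $\zeta=\zeta(y)$, so $e^{ty}\leq q(y)$ for $y\leq1$.
By \eqref{eq_simplex}, the average of $q(\scal ux)$ over $x\in\Omega$ is the same for all unit vectors $u$.
Evaluating it at some $u\in\Omega$, we find
\[
e^{\Lambda(\theta)}\leq\frac{e^t+(k-1)e^{-t/(k-1)}}k=e^{z\tanh h}\,\frac{\cosh(z-h)}{\cosh h},
\]
where $z=\frac{kt}{2(k-1)}$ and $h=\frac12\ln(k-1)$, so that $\tanh h=\frac{k-2}k$.

What remains is the Kearns--Saul inequality~\cite{KS}, which we obtain from a standard tangent bound, cf.~\cite{JJ}.
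The function $y\mapsto\ln\cosh\sqrt y$ is concave, because its derivative $\tanh(\sqrt y)/(2\sqrt y)$ decreases.
Its tangent at $y=h^2$ gives $\ln\cosh(z-h)\leq\ln\cosh h+\frac{\tanh h}{2h}(z^2-2zh)$.
Therefore $\Lambda(\theta)\leq\frac{\tanh h}{2h}z^2=(k-1)t^2/(2D_k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_small}]
In both cases there are constants $D>d$ and $\eta>0$ such that
\begin{equation}\label{eq_subg}
\Lambda(\theta)\leq\frac{(k-1)\norm\theta^2}{2D}\qquad\text{whenever }\norm\theta\leq D\eta.
\end{equation}
Indeed, if $d\leq2(k-1)\ln(k-1)$, then Lemma~\ref{Lem_mgf} allows $D=D_k$ and $\eta=1$.
If $d<(k-1)^2$, then any $D\in(d,(k-1)^2)$ works with a small enough $\eta$,
because $\Lambda(\theta)=\frac{\norm\theta^2}{2(k-1)}+O(\norm\theta^3)$ as $\theta\to0$ by \eqref{eq_simplex}.

Fix $\eps>0$ and $p>1$ with $(1-3\eps)D>pd$.
By compactness there is a finite set $\cU$ of matrices of norm one such that
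every $(k-1)\times(k-1)$ matrix $A$ satisfies $\scal UA\geq(1-\eps)\norm A$ for some $U\in\cU$.
For $U\in\cU$ and balanced $\sigma$ we have
\[
n\scal U{\rho(\sigma,\TAU)}=\sum_v\scal{U^\top\sigma_v}{\TAU_v},\qquad
\sum_v\norm{U^\top\sigma_v}^2\leq(1+\eps)\frac nk\sum_{x\in\Omega}\norm{U^\top x}^2=\frac{(1+\eps)n}{k-1},
\]
and $\norm{U^\top\sigma_v}\leq1$ for all $v$.
Let $0\leq r\leq\eta$.
Applying Markov's inequality to $\exp(Drn\scal U{\rho(\sigma,\TAU)})$ and using \eqref{eq_subg}, we get
\begin{align*}
\pr[\norm{\rho(\sigma,\TAU)}\geq r]
&\leq\sum_{U\in\cU}\exp\Big(-(1-\eps)Dnr^2+\sum_v\Lambda(Dr\,U^\top\sigma_v)\Big)\\
&\leq|\cU|\exp\big(-(1-3\eps)Dnr^2/2\big)\leq|\cU|\exp(-pmr^2).
\end{align*}
Since $V_\eta\leq\exp(m\eta^2)$, it follows that $\pr[V_\eta\geq y]\leq|\cU|y^{-p}$ for all $y\geq1$.
As $p>1$, this implies uniform integrability.
\end{proof}

\subsection{Proof of Proposition~\ref{Prop_large}}\label{Sec_large}
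Since $d<\dc$, the definition \eqref{eq_dc} provides $d'>d$ such that, with $m'=\lceil d'n/2\rceil$,
\begin{equation}\label{eq_dprime}
\Erw\big[Z_k(G(n,m'))^{1/n}\big]\to k\xi^{d'/2}.
\end{equation}
We obtain $\cG'=\cG(n,m')$ from $\cG$ by adding $s=m'-m=\Theta(n)$ \emph{new} edges.
In this subsection $\pr$ and $\pr_\sigma$ refer to $\cG'$; the resulting distributions of $\cG$ are the same as before.

The idea is that under $\pr_\sigma$ every $\tau\in T_\eta(\sigma)$ tends to leave unusually few new edges monochromatic.
If $T_\eta(\sigma)$ contained many colourings of $\cG$, then a partition function that rewards this feature would be exponentially larger under $\pr_\sigma$ than under $\pr$.
The following form of quiet planting (cf.~\cite{ACO,Cond,CZ}) rules this out.

\begin{lemma}\label{Lem_quiet}
Assume \eqref{eq_dprime}.
Let $F$ be a real function of $\cG'$ that is invariant under permutations of the vertices and changes by $O(1)$ when one edge is replaced.
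Then $\Erw_\sigma F=\Erw F+o(n)$ for balanced $\sigma$.
\end{lemma}

\begin{proof}
By \eqref{eq_Azuma}, the event $\cA=\{|F-\Erw F|\leq n^{2/3}\}$ has probability $1-o(1)$.
The event $S'$ that $\cG'$ is simple has probability bounded away from zero by \eqref{eq_simple}, so $\pr[\cA\mid S']=1-o(1)$ as well.
Using Jensen's inequality, and then \eqref{eq_dprime} together with $Z_k^{1/n}\leq k$, we obtain
\[
\Erw[Z_k(\cG')\one_\cA]\geq\pr[S']\cdot\Erw\big[Z_k(\cG')^{1/n}\one_\cA\mid S'\big]^n\geq e^{-o(n)}k^n\xi^{m'}.
\]
The left hand side is a sum over $k^n$ assignments.
Hence, by \eqref{eq_one}, some non-constant $\sigma^*\in\Omega^n$ satisfies
\[
\big(1-\norm{a(\sigma^*)}^2\big)^{m'}\cdot\pr_{\sigma^*}[\cA]\geq e^{-o(n)}.
\]
Both factors are at most one, so both are $e^{-o(n)}$.
For the first factor this means that $\norm{a(\sigma^*)}=o(1)$.
For the second it means that $\Erw_{\sigma^*}F=\Erw F+o(n)$, by \eqref{eq_Azuma} applied under $\pr_{\sigma^*}$.

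Now let $\sigma$ be balanced.
All colour classes of $\sigma$ and $\sigma^*$ have size $n/k+o(n)$.
Permuting the coordinates of $\sigma^*$ does not affect $\Erw_{\sigma^*}F$, so we may assume that $\sigma$ and $\sigma^*$ differ on $o(n)$ vertices.
Then the distributions of a single edge under $\pr_\sigma$ and $\pr_{\sigma^*}$ have total variation distance $o(1)$.
We can therefore couple the two multigraphs so that they differ in $o(n)$ edges in expectation, whence $\Erw_\sigma F=\Erw_{\sigma^*}F+o(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop_large}]
Let $\sigma$ be balanced.
We may assume that $T=T_\eta(\sigma)$ is non-empty.
Set $\gamma=\eta^2/2$ and fix a constant $\beta>0$ so large that $me^{-\beta}\leq s\gamma^2/4$ for all large $n$.
Let $H(\tau)$ be the number of edges of $\cG$ that are monochromatic under $\tau$, and let $H'(\tau)$ be the number of monochromatic new edges.
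Define
\[
F=\ln\sum_{\tau\in\Omega^n}e^{-\beta H(\tau)-\gamma H'(\tau)},\qquad F_T=\ln\sum_{\tau\in T}e^{-\beta H(\tau)}.
\]
Replacing one edge changes either quantity by at most $\max\{\beta,\gamma\}$, and $F$ is invariant under permutations of the vertices.
Moreover, $Y_\eta(\sigma)\leq e^{F_T}$.

We first bound $\Erw F$ from above.
Under $\pr$, each edge is monochromatic under a given $\tau$ with probability at least $1/k$.
As the edges are independent, Jensen's inequality gives
\begin{equation}\label{eq_upper}
\Erw F\leq\ln\Big[k^n\Big(1-\frac{1-e^{-\beta}}k\Big)^m\Big(1-\frac{1-e^{-\gamma}}k\Big)^s\Big]
\leq\ln N+me^{-\beta}-\frac{s\gamma}k+\frac{s\gamma^2}2.
\end{equation}
Here we used $\xi+e^{-\beta}/k\leq\xi\exp(e^{-\beta})$ and $1-e^{-\gamma}\geq\gamma-\gamma^2/2$.

Next we bound $\Erw_\sigma F$ from below.
By \eqref{eq_two}, under $\pr_\sigma$ a new edge is bichromatic under $\tau\in T$ with probability
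\[
\xi\cdot\frac{1-\norm{a(\sigma)}^2-\norm{a(\tau)}^2+\norm{\rho(\sigma,\tau)}^2}{1-\norm{a(\sigma)}^2}\geq\xi(1+\eta^2)-o(1)\geq\xi+\gamma,
\]
because $\xi\geq2/3$.
Thus $\Erw_\sigma H'(\tau)\leq s(1/k-\gamma)$ for all $\tau\in T$.
The weights $\mu(\tau)=e^{-\beta H(\tau)-F_T}$ form a probability distribution on $T$, so by Jensen's inequality
\[
F\geq F_T+\ln\sum_{\tau\in T}\mu(\tau)e^{-\gamma H'(\tau)}\geq F_T-\gamma\sum_{\tau\in T}\mu(\tau)H'(\tau).
\]
Since $\mu$ is determined by $\cG$, it is independent of the new edges.
Taking expectations, we obtain
\begin{equation}\label{eq_lower}
\Erw_\sigma F\geq\Erw_\sigma F_T-\frac{s\gamma}k+s\gamma^2.
\end{equation}

By Lemma~\ref{Lem_quiet} the left hand sides of \eqref{eq_upper} and \eqref{eq_lower} differ by $o(n)$.
Consequently,
\[
\Erw_\sigma F_T\leq\ln N+me^{-\beta}-s\gamma^2/2+o(n)\leq\ln N-s\gamma^2/4+o(n).
\]
As $s=\Theta(n)$, inequality \eqref{eq_Azuma} shows that $\pr_\sigma[Y_\eta(\sigma)>N/n]\leq\pr_\sigma[F_T>\ln N-\ln n]=o(1)$.
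\end{proof}

\end{document}
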